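# The n^{-2/3} limit in volatility density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of the stationary density of $\ln V_t$ from $n$ equally spaced observations of $dY_t=\sqrt{V_t}\,dW_t$. The volatility is independent of $W$ and satisfies the Markov, mixing and moment assumptions of Comte and Genon-Catalot (2006), with fixed, sufficiently large constants. Their bound on the integrated squared risk never goes below $n^{-1/2}$. We determine the minimax exponent for every sampling step $n^{-\delta}$, $0<\delta<1$. With the best step, it equals $2/3$ on every class of supersmooth densities. On a Sobolev class of order $s>1/2$ it equals $4s/(6s+11)$, and rises to $4s/(6s+9)$ for $\rho$-mixing diffusions. The lower bounds on these exponents already hold for scalar diffusions with a uniform linear growth condition.

**Keywords.** Density deconvolution. Diffusion processes. Minimax lower bounds. Mixing. Stochastic volatility.

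## 1 Introduction

Let a log-price follow the stochastic volatility model
$$dY_t=\sqrt{V_t}\,dW_t,\qquad Y_0=0,$$
where $V$ is stationary and independent of the Brownian motion $W$. The data are $Y_\Delta,\dots,Y_{n\Delta}$ and the target is the density $f$ of $X_t=\ln V_t$.

Van Es *et al.* (2003) treated this as a deconvolution problem and obtained logarithmic rates, as in Fan (1991). Comte and Genon-Catalot (2006), hereafter CGC, obtained polynomial rates for supersmooth $f$. For a frequency cut-off of order $L$, their risk bound contains a dependence term $L/(n\Delta)$ and a discretization term $\Delta L^3$. These terms stop the rate at $n^{-1/2}$, up to logarithms, however smooth $f$ is. The same barrier appears in the bivariate study of Brenner Miguel (2022). Lower bounds for independent observations do not settle whether it is real, because neighbouring returns share almost the same volatility.

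We find the minimax exponents under the assumptions of CGC. The discretization term of their estimator can be replaced by $\Delta^2L^5$. Grouping the returns then gives $n^{-2/3}$, up to logarithms, on every supersmooth class, and no estimator or sampling step improves this exponent. We also find that the two mixing conditions offered as alternatives by CGC have different effects. The term $L/(n\Delta)$ is unavoidable under $\beta$-mixing, whereas it drops to $1/(n\Delta)$ for $\rho$-mixing diffusions. On Sobolev classes this changes the exponent.

Several ingredients come from earlier work. Local blocks give polynomial upper bounds for occupation densities in Li *et al.* (2013), and for invariant densities of noisy diffusions with regular coefficients in Maillet and Szymanski (2024). Gloter (2000) expands integrated diffusions with smooth coefficients. The parametric rate for a continuously observed process is classical (Castellana and Leadbetter (1986), Kutoyants (2004)). Our lower bounds couple the latent variables, as in Wang *et al.* (2022). The Sobolev bound also combines Lindeberg's replacement method with the counting argument of Mandache (2001) for inverse problems. The main difficulty is that the alternatives must remain one-dimensional Markov processes with continuous paths.

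Section 2 gives the assumptions and Section 3 the estimator, whose risk is bounded in Section 4. Section 5 contains the minimax results and Section 6 returns to the examples of CGC. The proofs are in Section 7.

## 2 Model and assumptions

### 2.1 Stationarity and moment conditions

Throughout, $0<\Delta\le1$ and $T=n\Delta$. The average of $V$ over an interval $I$ is $\bar V_I$. We put $I_i=[(i-1)\Delta,i\Delta]$ and $\bar V_i=\bar V_{I_i}$. The following are the assumptions of CGC, with all constants bounded by one number $A\ge1$.

**(A₀)** $V$ is positive and independent of $W$.

**(A₁)** $V$ is a stationary, ergodic, time-homogeneous Markov process with continuous paths, and $X_0$ has a density $f$.

**(A₂)** Its mixing coefficients satisfy $\int_0^\infty\beta(t)dt\le A$ or $\int_0^\infty\rho(t)dt\le A$.

**(A₃)** $\sup f\le A$.

**(A₄)** $\mathbb EX_0^2\le A$, and $\mathbb E(\ln\bar V_{[0,h]}-X_0)^2\le Ah$ for all $h\le1$.

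**(A₅)** $\ln\bar V_1$ has a square integrable density.

Their diffusion setting is the following.

**(A′₁)** $V$ is a stationary, positive recurrent solution of $dV=\mu(V)dt+a(V)dB$ on $(0,\infty)$. The coefficients are $C^1$ there and continuous at $0$, $a>0$ on $(0,\infty)$, and $|\mu(v)|+a(v)\le A(1+v)$.

### 2.2 Classes of models

Write $f^*(x)=\int e^{ixy}f(y)dy$ and $w(x)=(1+x^2)^se^{2b|x|^r}$. The regularity condition is

**(Reg)** $\int|f^*|^2w\le A$.

We consider the *supersmooth case* $r,b>0$, $s\ge0$, and the *Sobolev case* $r=b=0$, $s>1/2$. We use three nested classes:

- $\mathcal P$ is the set of models satisfying (A₀)–(A₅) and (Reg).
- $\mathcal D_\beta\subset\mathcal P$ requires (A′₁) and $\int\beta\le A$.
- $\mathcal D_\rho\subset\mathcal D_\beta$ also requires $\int\rho\le A$.

The discretization error is governed by
$$H(I)=\frac1{|I|}\int_I\Big(\sqrt{V_t/\bar V_I}-1\Big)^2dt\in[0,2],\qquad \mathcal H(h)=\mathbb EH([0,h]).$$

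**Lemma 2.1** *Under (A₁) and (A₄), $\mathcal H(h)\le c_0Ah$ for $h\le1$, where $c_0$ is a numerical constant.*

We therefore introduce a fourth class $\mathcal P^\Delta\supset\mathcal P$, in which the second half of (A₄) is replaced by $\mathcal H(\Delta)\le c_0A\Delta$.

For each class $\mathcal C$, the minimax risk is
$$R_n(\mathcal C,\Delta)=\inf_{\hat f}\sup_{\mathcal C}\mathbb E\|\hat f-f\|^2,$$
where $\|\cdot\|$ is the norm of $\mathbb L^2(\mathbb R)$. The positive constants $c,C$ may change from line to line and do not depend on $n$ or $\Delta$.

## 3 The estimation method

Choose an integer $k\le n$, and put $h=k\Delta$ and $m=\lfloor n/k\rfloor$. For $l\le m$, let
$$Z_l=\ln\Big(\frac1h\sum_{i=(l-1)k+1}^{lk}(Y_{i\Delta}-Y_{(i-1)\Delta})^2\Big).$$
The increments are $(\Delta\bar V_i)^{1/2}\varepsilon_i$, where the $\varepsilon_i$ are independent standard Gaussian variables, independent of $V$. With sums taken over block $l$,
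$$Z_l=\ln U_l+\eta_l,\qquad U_l=\frac{\sum\bar V_i\varepsilon_i^2}{\sum\varepsilon_i^2},\qquad \eta_l=\ln\Big(\frac1k\sum\varepsilon_i^2\Big).$$
The length and direction of a standard Gaussian vector are independent, so $\eta_l$ is independent of $(U_l,V)$. Grouping thus preserves the convolution structure exactly.

The characteristic function of $\eta_l$ is $\varphi_k(x)=(2/k)^{ix}\Gamma(k/2+ix)/\Gamma(k/2)$. For $L\ge1$, define $\hat f_{k,L}$ by
$$\hat f_{k,L}^*(x)=\frac{\mathbf 1_{|x|\le L}}{m\varphi_k(x)}\sum_{l=1}^me^{ixZ_l}.$$
For $k=1$ this is the projection estimator of CGC, with all coefficients retained and with $L$ in place of their $\pi L$.

Put $\Phi_k(L)=\int_{-L}^L|\varphi_k|^{-2}$. We have $|\varphi_1(x)|^{-2}=\cosh\pi x$ and
$$|\varphi_k(x)|^{-2}=\prod_{j\ge0}\Big(1+\frac{x^2}{(k/2+j)^2}\Big)\le e^{6x^2/k}.$$
Hence
$$\Phi_1(L)\le e^{\pi L},\qquad \Phi_k(L)\le CL\quad\text{if }k\ge L^2. \tag{1}$$

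## 4 Quadratic risk of the estimator

Let $f_L^*=f^*\mathbf 1_{[-L,L]}$.

**Theorem 4.1** *Assume (A₀)–(A₃) and $h\le1\le T$. Then*
$$\mathbb E\|\hat f_{k,L}-f\|^2\le\|f-f_L\|^2+C\Big(\frac{k\Phi_k(L)}n+\frac LT+L^5\mathcal H(h)^2\Big).$$
*Suppose also that (Reg) holds, that $\int\rho\le A$, and that $V$ is a diffusion on $(0,\infty)$ with $C^1$ coefficients and $a>0$. Then $L/T$ may be replaced by $(1+L^3\mathcal H(h))/T$.*

For $k=1$, Lemma 2.1 gives the discretization term $\Delta^2L^5$. For $k=\lceil L^2\rceil$, $L\ge2$ and $L^5\Delta\le1$, we obtain on $\mathcal P$
$$\mathbb E\|\hat f_{k,L}-f\|^2\le C\Big(\frac1{w(L)}+\frac LT+\Delta^2L^9\Big). \tag{2}$$
On $\mathcal D_\rho$, the same bound holds with $1/T$ in place of $L/T$.

## 5 Minimax rates

In this section $A\ge A_0$, where $A_0$ depends only on $(s,r,b)$, and $n$ is large enough.

### 5.1 Main results

**Theorem 5.1** *In the supersmooth case, put $\Lambda=(\ln n)^{1/r}$. Fix $\delta_0\in(0,1/2)$ and let $n^{\delta_0-1}\le\Delta\le n^{-\delta_0}$.*

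*(i) For $\mathcal C=\mathcal P$ or $\mathcal D_\beta$,*
$$c\Big(\frac\Lambda{n\Delta}+\frac{\Delta^2\Lambda}{\ln^6n}\Big)\le R_n(\mathcal C,\Delta)\le C\Big(\frac\Lambda{n\Delta}+\Delta^2\Lambda^9\Big).$$

*(ii) For $\mathcal D_\rho$, both bounds hold with $1/(n\Delta)$ in place of $\Lambda/(n\Delta)$.*

*(iii) If $r>1$, or if $r=1$ and $b\ge\pi$, then*
$$R_n(\mathcal P^\Delta,\Delta)\asymp\frac\Lambda{n\Delta}+\Delta^2\Lambda^5,$$
*and this order is attained with $k=1$.*

**Theorem 5.2** *In the Sobolev case $s>1/2$, let $\Delta=n^{-\delta}$ with $0<\delta<1$. Then $R_n(\mathcal C,\Delta)=n^{-\gamma+o(1)}$, where*
$$\gamma=\min\Big(\frac{2s(1-\delta)}{2s+1},\frac{4s\delta}{2s+9}\Big)\ \text{ for }\mathcal P\text{ and }\mathcal D_\beta,\qquad \gamma=\min\Big(1-\delta,\frac{4s\delta}{2s+9}\Big)\ \text{ for }\mathcal D_\rho.$$

**Corollary 5.1** *We have $\inf_{0<\Delta\le1}R_n(\mathcal C,\Delta)=n^{-\gamma+o(1)}$, with $\gamma$ as follows.*

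| | $\mathcal P$, $\mathcal D_\beta$ | $\mathcal D_\rho$ |
|---|---|---|
| Supersmooth | $2/3$ | $2/3$ |
| Sobolev, $s>1/2$ | $4s/(6s+11)$ | $4s/(6s+9)$ |

*In case (iii) of Theorem 5.1, $\inf_\Delta R_n(\mathcal P^\Delta,\Delta)\asymp n^{-2/3}(\ln n)^{7/(3r)}$.*

### 5.2 The lower bounds

The alternatives put a bump of mass $p$ and width $1/L$ at a very low volatility level.

**Proposition 5.1** *Suppose that*
$$n^{-1}\le p\le(\ln n)^{-2},\qquad 10\le L\le1/p,\qquad p^2Lw(8L)\le1. \tag{3}$$
*There are $c,c_1>0$ such that $R_n(\mathcal C,\Delta)\ge cp^2L$ in each of the following cases:*

*(a) $\mathcal C=\mathcal D_\beta$ and $p\le c_1T^{-1/2}$;*

*(b) $\mathcal C=\mathcal D_\rho$ and $p\le c_1\Delta/\ln^3n$;*

*(c) $\mathcal C=\mathcal P^\Delta$, $T\ge1$ and $p\le\Delta L^2$.*

*Moreover, $R_n(\mathcal D_\rho,\Delta)\ge c/(1+T)$.*

**Proposition 5.2** *In the Sobolev case, fix $\delta\in(0,1)$ and $\epsilon>0$. For all $\Delta\in[n^{-\delta},1]$,*
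$$R_n(\mathcal D_\rho,\Delta)\ge n^{-4s\delta/(2s+9)-5\epsilon}.$$

### 5.3 Discussion about the rates

In case (a), the bump is unlikely to be visited. In case (b), visits are too short to affect the integrated volatility. In case (c), the process moves so quickly within the bump that only its mean is visible. In Proposition 5.2, the process crosses the bump over many sampling intervals, but too few for its shape to be resolved through the noise.

These alternatives depend on $n$ and use volatility levels tending to zero, as the assumptions allow. They give no lower bound for a fixed parametric family, or for log-volatilities whose coefficients are uniformly bounded. A logarithmic gap remains in the discretization term of Theorem 5.1(i)–(ii).

The exponent $2/3$ is attained without knowing the smoothness. By (2), the choices $\Delta=n^{-1/3}$ and $L=\exp\sqrt{\ln n}$ give $n^{-2/3+o(1)}$ on every supersmooth class.

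## 6 Examples

Consider the five models in Section 6 of CGC, under the parameter restrictions imposed there. The first has a supersmooth density with $r=2$, and the others with $r=1$. Theorem 4.1 gives the following upper bounds after optimization over $\Delta$.

| Model | CGC, up to logarithms | Theorem 4.1 |
|---|---|---|
| Exponential Ornstein–Uhlenbeck | $n^{-1/2}$ | $n^{-2/3}\ln^{5/6}n$ |
| Exponential hyperbolic | $n^{-2/(2+\pi)}$ | $n^{-2/3}\ln^3n$ |
| Non $\rho$-mixing | $n^{-2/(2+\pi)}$ | $n^{-2/3}\ln^{11/3}n$ |
| Cox–Ingersoll–Ross, bilinear | $n^{-1/2}$ | $n^{-2/3}\ln^3n$ |

The first row uses $k=1$ and the others use (2). For the third row, integrability of $\beta$ follows from Lemma 7.1(i) below.

## 7 Appendix: Proofs

### 7.1 Facts on scalar diffusions

Given a positive density $f$ and a positive function $\kappa$, the *$(f,\kappa)$-diffusion* is the stationary solution of
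$$dX=(\kappa'/f)(X)\,dt+\sqrt{2\kappa/f}(X)\,dB.$$
We require the scale density $1/\kappa$ to be non-integrable at both ends, which holds if $\int\kappa<\infty$. The log-volatility in the second part of Theorem 4.1 has this form. The process is reversible, with Dirichlet form $\mathcal E(g)=\int\kappa|g'|^2$.

Let $F$ be the distribution function of $f$, and $\bar F=1-F$. We use four standard facts.

**(F1)** The decomposition of Lyons and Zheng (1988) and Doob's inequality give, for Lipschitz $g\in\mathbb L^2(f)$,
$$\mathbb E\sup_{u\le t}|g(X_u)-g(X_0)|^2\le13\,t\,\mathcal E(g).$$

**(F2)** If $\psi$ is bounded, $\int\psi f=0$ and $\Psi(y)=\int_{-\infty}^y\psi f$, the spectral theorem gives
$$\mathbb E\Big|\int_0^t\psi(X_u)du\Big|^2\le2t\int|\Psi|^2/\kappa.$$

**(F3)** If $\psi$ is bounded and $\int\psi g^2f\le\mathcal E(g)+\theta\int g^2f$ for all $g$, the Feynman–Kac formula gives $\mathbb E\exp\int_0^t\psi(X_u)du\le e^{\theta t}$.

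**(F4)** For a measure $\nu$, Muckenhoupt's (1972) inequality is
$$\int_{-\infty}^0(g-g(0))^2d\nu\le4\,\mathcal E(g)\sup_{x<0}\nu((-\infty,x])\int_x^0\frac1\kappa.$$
Let $\mathcal B(z)$ be the larger of $\sup_{x<z}F(x)\int_x^z1/\kappa$ and $\sup_{x>z}\bar F(x)\int_z^x1/\kappa$. The integral $\int\rho$ equals the Poincaré constant. It lies between $\mathcal B(z_0)/2$ and $4\mathcal B(0)$, where $z_0$ is the median (see Bakry *et al.* (2014), Section 4.5).

**Lemma 7.1** *(i) We have $\int\beta\le C\big(\int_{-\infty}^0F^2/\kappa+\int_0^\infty\bar F^2/\kappa\big)$.*

*(ii) Suppose that $f$, $\kappa/f$, $f/\kappa$ and the first two derivatives of $\ln f$ and $\ln\kappa$ are bounded. If $\inf\phi'>0$, then $V=e^{\phi(X)}$ satisfies (A₅).*

**Proof.** (i) Let $p_t$ be the symmetric transition density with respect to $f(x)dx$, and $\tau_0$ the hitting time of $0$. By Cauchy–Schwarz, $p_t(0,0)=\int p_{t/2}(0,y)^2f(y)dy\ge1$. The strong Markov property gives first $p_t(y,0)\ge\mathbb P_y(\tau_0<t)$, and then
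$$p_{2t}(x,y)\ge\mathbb P_x(\tau_0<t)\,\mathbb P_y(\tau_0<t).$$
Thus $\beta(2t)\le C\,\mathbb P(\tau_0\ge t)$. For $x>0$ we have $\mathbb E_x\tau_0=\int_0^x\bar F/\kappa$, and symmetrically for $x<0$. Hence $\mathbb E\tau_0$ is the sum of the two stated integrals.

(ii) After the Lamperti transformation, the equation has additive noise and a drift with bounded derivative. Given $B$, the derivative of $X_t$ with respect to $X_0$ is therefore bounded below by a positive deterministic constant for $t\le1$. The same holds for $\ln\bar V_1$, which consequently has a bounded density. □

### 7.2 Upper bounds

**Proof of Lemma 2.1.** Let $I_+$ and $I_-$ be the left and right halves of $I=[0,h]$. Write $\bar V_{I_\pm}=(1\pm\tau)\bar V_I$, with $|\tau|<1$. Since $|\tau|\le2|\ln(1+\tau)|$, applying (A₄) at $h$ and $h/2$ gives $\mathbb E\tau^2\le12Ah$. Expanding the squares,
$$H(I)=2-\sqrt{1+\tau}-\sqrt{1-\tau}+\frac12\sum_\pm\sqrt{1\pm\tau}\,H(I_\pm).$$
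The first three terms add up to at most $\tau^2$. For $\epsilon>0$ and $0\le H\le2$, we also have $\sqrt{1\pm\tau}\,H\le(1+\epsilon)H+\tau^2/\epsilon$. By stationarity,
$$\mathcal H(h)\le12(1+\epsilon^{-1})Ah+(1+\epsilon)\mathcal H(h/2).$$
Iterate with $\epsilon=2^{-j/2}$ at step $j$. The product of the factors $1+\epsilon$ converges, as does $\sum_j(1+2^{j/2})2^{-j}$. Finally, $\mathcal H(2^{-j}h)\to0$ by path continuity and bounded convergence. □

**Proof of Theorem 4.1.** Put $G_l(x)=\mathbb E(U_l^{ix}\mid V)$, so that $|G_l|\le1$. Given $V$, the $Z_l$ are independent. For $|x|\le L$, $\hat f^*_{k,L}(x)$ thus has conditional mean $m^{-1}\sum G_l(x)$ and conditional variance at most $m^{-1}|\varphi_k(x)|^{-2}$. This produces the term $k\Phi_k(L)/n$.

For all $z>0$,
$$|z^{ix}-1-ix(z-1)|\le C(1+x^2)(\sqrt z-1)^2.$$
This follows from Taylor's formula on $[1/2,2]$ and from the triangle inequality elsewhere. Let $I=[(l-1)h,lh]$. Apply the inequality to $z=V_t/\bar V_I$ and average over $I$. Apply it also to $z=U_l/\bar V_I$ and take the expectation given $V$.

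The linear term vanishes both times, because the weights in $U_l$ have mean $1/k$. As $(\sqrt z-1)^2$ is convex, both remainders are at most $C(1+x^2)H(I)$. Therefore
$$G_l(x)=\frac1h\int_Ie^{ixX_t}dt+r_l(x),\qquad|r_l(x)|\le\min\{2,\,C(1+x^2)H(I)\}. \tag{4}$$
In particular $|\mathbb EG_l(x)-f^*(x)|\le C(1+x^2)\mathcal H(h)$, which gives the term $L^5\mathcal H(h)^2$.

Under either mixing condition, the covariance inequality yields
$$\operatorname{Var}\Big(m^{-1}\sum G_l(x)\Big)\le\frac Cm\Big(1+\frac Ah\Big)\le\frac CT.$$
Integration over $[-L,L]$ proves the first assertion.

For the second, $\rho$-mixing and (4) give
$$\operatorname{Var}\Big(m^{-1}\sum r_l(x)\Big)\le\frac CT\,\mathbb E|r_1(x)|^2\le\frac CT(1+x^2)\mathcal H(h).$$
By (F2) and Plancherel's formula,
$$\int\operatorname{Var}\Big(\frac1{mh}\int_0^{mh}e^{ixX_t}dt\Big)dx\le\frac CT\int\frac{dy}{\kappa(y)}\int(\mathbf 1_{z\le y}-F(y))^2f(z)^2dz.$$
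For $y>z_0$, the inner integral is at most $A\bar F(y)^2+\int_y^\infty f^2$. By (F4), $\int_{z_0}^z1/\kappa\le2A/\bar F(z)$. Fubini's theorem then bounds this half of the double integral by $C+C\int_{z_0}^\infty f^2/\bar F$.

Under (Reg), $f$ is Hölder of some order $\alpha>0$ with a uniform constant, so $\bar F\ge cf^{1+1/\alpha}$. Hence
$$\int f^2/\bar F\le C\int f\bar F^{-1/(1+\alpha)}\le C.$$
The half $y<z_0$ is symmetric. □

### 7.3 Construction of the alternatives

From here to the end of Section 7.4, constants do not depend on $A$. Fix an integer $N>r/2$. There is an even density $f_0$, with distribution function $F_0$, such that
$$f_0(x)\asymp e^{-|x|/2},\qquad|f_0^{(j)}|\le C_jf_0,\qquad|f_0^*(x)|\le Ce^{-(x/2)^{2N}}.$$
To see this, square and normalize the function with Fourier transform $e^{-x^{2N}}$. Shifting the contour of integration shows that the resulting density has all exponential moments. Now convolve it with the logistic density of scale $2$.

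Let $u$ be the convolution of $f_0$ with the density proportional to $(\sin x/x)^4$. It is positive and bounded, has a second moment, and satisfies $|u^{(j)}|\le C_ju$. Its Fourier transform vanishes outside $[-4,4]$.

Put $M=\ln n$ and $x_0=-7M$. Let $p,L$ satisfy (3), and let $p^2M\le q\le1/M$. We use two types of bump:

- Type I: $\omega(x)=c_LLu(Lx)f_0(10x)$, with normalizing constant $c_L\asymp1$. Set $\ell=1$ and $\iota=0$.
- Type II: $\omega(x)=Lf_0(Lx)$. Set $\ell=L$ and $\iota=1$.

Both satisfy
$$|\omega^{(j)}|\le C_jL^j\omega,\quad\omega(x)\le CLe^{-5|x|},\quad\int_{|x|>y}\omega\le Ce^{-5y},\quad\int_{-\infty}^y\omega\le CF_0(\ell y). \tag{5}$$
Let $X$ be the $(f,\kappa)$-diffusion with
$$f=(1-p)f_0+p\,\omega(\cdot-x_0),\qquad\kappa=f_0+q\Pi+\iota\,\omega(\cdot-x_0),$$
where $\Pi(x)=F_0(\ell(x-x_0))F_0(-x)$. The parameter $q$ controls how often the bump is visited.

**Lemma 7.2** *Let $\phi$ be smooth, with $|\phi(x)-x|\le1$ and $\phi'\asymp1$. Suppose that $|\phi''|\le C$ on $[-5M,\infty)$ and $|\phi''|\le Cn$ everywhere. Then $V=e^{\phi(X)}$, taken independent of $W$, satisfies (A₀)–(A₅), (A′₁) and $\int\beta\le A$, for some $A$ independent of $n,p,q,L$. If $q=1/M$, it also satisfies $\int\rho\le A$.*

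**Proof.** We have $\sup f\le C(1+pL)$, $\mathbb EX_0^2\le C(1+pM^2)$ and $\int\kappa\le C(1+qM)$. All three are bounded. With (F1), this gives (A₃) and (A₄). For fixed $n$, both $f$ and $\kappa$ are comparable with $f_0$, and Lemma 7.1(ii) gives (A₅).

On $[0,\infty)$ we have $\bar F\le Cf_0$. For $x\le0$,
$$F(x)\le Cf_0(x)+Cp\Pi(x),\qquad\int_x^0\frac1\Pi\le\frac{CM}{\Pi(x)}. \tag{6}$$
Since $\int\Pi\le CM$, Lemma 7.1(i) and (F4) give
$$\int\beta\le C(1+p^2M/q),\qquad\int\rho\le C(1+pM/q).$$

By Itô's formula, the growth condition in (A′₁) follows from
$$\kappa(1+|\phi''|)+|\kappa'|\le C(1+e^{-x})f_0(x).$$
By (5) and $L\le n$, the left side is at most $Cf_0$ on $[0,\infty)$, at most $C$ on $[-5M,0]$, and at most $Cn^2$ below $-5M$. For $x\le0$, we have $e^{-x}f_0(x)\ge ce^{-x/2}$, which is at least $cn^{5/2}$ below $-5M$. The inequality follows. Finally, $\kappa/f$, $\kappa'/f$ and $\phi''$ are bounded for fixed $n$, so the coefficients of $V$ tend to zero at $0$. □

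### 7.4 Proof of Proposition 5.1

Take a bump of type I. With $\alpha=(1+e^{1/L})^{-1}$, put
$$\tilde\omega=\alpha\,\omega(\cdot-1/L)+(1-\alpha)\,\omega(\cdot+1/L).$$
This choice gives $\int e^x\tilde\omega=\int e^x\omega$. Define $\tilde f$ and $\tilde F$ by using $\tilde\omega$ in place of $\omega$.

The function $L\mapsto\|\tilde\omega-\omega\|^2/L$ is continuous and positive. At infinity it tends to $\|\frac12u(\cdot-1)+\frac12u(\cdot+1)-u\|^2>0$. Hence
$$\|\tilde f-f\|^2\ge cp^2L.$$
Up to a bounded factor, $\omega^*$ is the convolution of $u^*(\cdot/L)$ and $f_0^*(\cdot/10)$. Minkowski's inequality and $w(x+y)\le w(2x)w(2y)$ give $\int|\omega^*|^2w\le CLw(8L)$. By (3), both densities satisfy (Reg).

Let $\phi=\tilde F^{-1}\circ F$. We compare $V=e^X$ with $V'=e^{\phi(X)}$, whose logarithm has density $\tilde f$. Since $F(x-1/L)\le\tilde F(x)\le F(x+1/L)$, we have $|\phi(x)-x|\le1/L$. By (5), $f\asymp\tilde f$ and both logarithms are $CL$-Lipschitz. Thus $\phi'=f/(\tilde f\circ\phi)\asymp1$. The identity
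$$\phi''/\phi'=(\ln f)'-\phi'\,(\ln\tilde f)'\circ\phi$$
and (5) give the remaining conditions of Lemma 7.2. Furthermore,
$$|\phi(x)-x|\le C\frac{|F(x)-\tilde F(x)|}{f_0(x)}\le Cn^{-2}\qquad(x\ge-6M). \tag{7}$$

It is enough to prove that, with probability at least $3/4$,
$$\max_{i\le n}|\bar V'_i/\bar V_i-1|\le C/n. \tag{8}$$
Indeed, given a path satisfying (8), the Gaussian laws of the returns have Kullback–Leibler divergence at most $C/n$. The unconditional laws then have total variation distance at most $1/4+o(1)$. Le Cam's two-point bound (Tsybakov (2009), Chapter 2) gives a risk of at least $c\|\tilde f-f\|^2$.

*Case (a).* Take $q=p^2M$. Let $g$ equal $1$ below $-6M$, vanish above $-5M$, and be linear in between. Then $\mathcal E(g)\le C(n^{-5/2}+q)/M\le Cp^2$. By (F1),
$$\mathbb P\Big(\inf_{t\le T}X_t\le-6M\Big)\le F(-5M)+CTp^2\le Cp+Cc_1^2.$$
For small $c_1$, (8) follows from (7).

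*Case (b).* Take $q=1/M$ and let $O=(-\infty,-5M]$. For $x\le0$, $F(x\wedge(-5M))\le Cp\Pi(x)$. We also have $g(0)^2\le C\int g^2f+C\mathcal E(g)$ for all $g$. Applying (F4) to $d\nu=\mathbf 1_Of\,dx$ and using (6),
$$\int_Og^2f\le Cp\int g^2f+CpM^2\mathcal E(g).$$
Let $\lambda=16M/\Delta$. For small $c_1$, (F3) applies with $\psi=\lambda\mathbf 1_O$ and $\theta=\lambda/4$. It gives
$$\mathbb P\Big(\int_{I_i}\mathbf 1_O(X_t)dt\ge\Delta/2\Big)\le n^{-4}.$$
With probability tending to one, therefore, every $\bar V_i$ is at least $n^{-5}/2$. By (7), $|e^{\phi(x)}-e^x|\le Cn^{-6}+Cn^{-2}e^x$ for all $x$. This proves (8).

*Case (c).* Take $q=1/M$ and $z=-6M$. Add $D\chi f_0$ to $\kappa$, where $\chi$ is smooth, positive below $z$, zero on $[z,\infty)$, and equal to $1$ near $-\infty$. The marginal laws are unchanged. The mixing bounds and (A₅) remain valid for every $D>0$.

We first check the condition on $\mathcal H$. Let $S=\sup_{t\le\Delta}|X_t\vee z-X_0\vee z|$. By (F1), $\mathbb ES^2\le C\Delta$ uniformly in $D$. If $S>1$, or if $S\le1$ and $X_0>z+1$, then $H(I_1)\le CS^2$. Otherwise the path stays below $z+2$. In that case we use
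$$H(I_1)\le\frac4\Delta\int_0^\Delta\big(e^{(X_t-x_0)/2}-1\big)^2dt,$$
which holds because normalizing a vector at most doubles its distance to a unit vector. The expected contribution is at most
$$4\int_{-\infty}^{z+2}\big(e^{(x-x_0)/2}-1\big)^2f(x)dx\le C(pL^{-2}+n^{-2})\le C\Delta.$$
The same argument applies to $V'$, since $\phi'\le C$, $|\phi(x)-x|\le1/L$ and $F(z+2)\le Cp$. Both models thus belong to $\mathcal P^\Delta$.

Now let $\psi(x)=e^{\phi(x)}-e^x$. The equality of the exponential means of the bumps and (5) give
$$\int_{-\infty}^z\psi f=-\int_z^\infty e^x(\tilde f-f)+\int_z^{\phi(z)}e^x\tilde f=O(pn^{-11}).$$
On the other hand, $\int_{-\infty}^ze^xf\ge cpn^{-7}$. Hence $\psi_1=(\psi-\theta e^x)\mathbf 1_{x\le z}$ is centred for some $\theta=O(n^{-4})$. By (7), $|\psi-\psi_1|\le Cn^{-2}e^x$.

The primitive of $\psi_1f$ vanishes on $[z,\infty)$. By (F2) and dominated convergence, $\int_{I_i}\psi_1(X_t)dt\to0$ in probability as $D\to\infty$, for fixed $n$. Moreover, $\ln\bar V_i\ge\Delta^{-1}\int_{I_i}X_tdt$ is bounded below in probability, uniformly in $D$. Thus (8) holds for $D$ large enough.

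*The last assertion.* Take $f=\kappa=f_0(\cdot-\theta)$, with $\theta=0$ or $\theta=c(1+T)^{-1/2}$. Both models belong to $\mathcal D_\rho$, by (F1), (F4) and Lemma 7.1. Since $(\ln f_0)''$ is bounded, Girsanov's formula bounds the divergence between the laws of $X$ on $[0,T]$ by $C(1+T)\theta^2$. The squared distance between the densities is of order $\theta^2$, and Le Cam's bound applies. □

### 7.5 Proof of Proposition 5.2

We may assume that $\epsilon$ is small. Set
$$L=n^{2\delta/(2s+9)}\le n^{1/5},\qquad p=n^{-2\epsilon}L^{-s-1/2}\le n^{-2\epsilon}L^4\Delta.$$
Then (3) holds. Take a bump of type II and $q=1/M$. Fix an integer $K>6/\epsilon$ and put $J=\lceil M^{2K+4}\rceil$.

Let $\chi\ne0$ be smooth and supported in $[0,1]$. For $\vartheta\in\{0,1\}^J$, define
$$F_\vartheta(x)=F(x)+\frac{cp}J\sum_{j=1}^J\vartheta_j\,\chi\big(LJ(x-x_0)+j\big),\qquad f_\vartheta=F_\vartheta',\qquad\phi_\vartheta=F_\vartheta^{-1}\circ F.$$
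The perturbation is supported in $[x_0-1/L,x_0]$, where $f\asymp pL$. For small $c$, we have $\phi_\vartheta'\asymp1$ and $|\phi_\vartheta''|\le CLJ$. The bump has squared Sobolev norm at most $Cp^2L^{2s+1}$, and the perturbation at most $Cp^2L^{2s+1}J^{2s+1}$. Both tend to zero. By Lemma 7.2, every model $e^{\phi_\vartheta(X)}$ belongs to $\mathcal D_\rho$.

For $\vartheta\ne\vartheta'$,
$$\|f_\vartheta-f_{\vartheta'}\|^2\ge cp^2L/J=cn^{-4\epsilon}L^{-2s}/J.$$
By Le Cam's bound, it remains to find two indices whose observation laws have total variation distance $o(1)$.

*Step 1: truncation.* Put $x_-=x_0-5M/L$ and $x_+=x_0+1/L$. On $[x_-,x_-+1/L]$ we have $\kappa\le CLn^{-5/2}$. Applying (F1) as in case (a),
$$\mathbb P\Big(\inf_{t\le T+1}X_t\le x_-\Big)\le Cp+CL^2n^{-3/2}=o(1).$$
At a cost $o(1)$ in total variation, we may therefore replace the volatility by
$$e^{x_0}\big(1+\psi_\vartheta(X_t)\big),\qquad\psi_\vartheta(x)=e^{\phi_\vartheta(x\vee x_-)-x_0}-1.$$
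We have $\psi_\vartheta\ge-1/2$ everywhere and $|\psi_\vartheta|\le CM/L$ on $(-\infty,x_+]$. On $[x_0,\infty)$, $\psi_\vartheta$ does not depend on $\vartheta$.

*Step 2: crossings.* A crossing starts when $X$ hits $x_0$ and ends when it next hits $x_+$. The following crossing starts at the next return to $x_0$. By the strong Markov property, the crossings are independent and identically distributed, and independent of the other pieces of the path. Denote their durations by $d_1,d_2,\dots$

Within $1/L$ of $x_0$, the drift of $X$ is $O(L/p)$ and its squared diffusion coefficient is $O(1/p)$. Thus $\mathbb P(d_1\ge cp/L^2)\ge1/2$. Since $TL^2/p\le n^{12/5}$, at most $n^3$ crossings start before $T$, with probability tending to one.

On $[x_-,x_+]$ we have $f\le Cp\,\omega(\cdot-x_0)$ and $\kappa\ge\omega(\cdot-x_0)$. From any starting point below $x_+$, the expected time spent in this interval before hitting $x_+$ is at most
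$$\int_{x_-}^{x_+}\frac{F(y)-F(x_-)}{\kappa(y)}dy\le\frac{CpM}{L^2}.$$
By the Markov property, this time exceeds $2j$ times the bound with probability at most $2^{-j}$. Together with Step 1, this shows that the following event $G$ has probability $1-o(1)$:

- $X_0>x_0$;
- at most $n^3$ crossings start before $T$;
- each of them lasts at most $d=CpM^2/L^2\le1$.

Condition on the durations and on the path outside the crossings. These data determine $G$, and their law does not involve $\vartheta$. The crossings remain independent. On $G$, the volatility depends on $\vartheta$ only during the crossings.

*Step 3: replacement.* On $G$, change $\vartheta$ into $\vartheta'$ one crossing at a time. When treating a crossing with time interval $I$, condition also on all the other crossings.

Given the path, the returns are independent centred Gaussian variables with variances $v_i(1+\zeta_i)$. Here $v_i\ge e^{x_0}\Delta/2$ is the variance obtained by replacing $\psi_\vartheta$ with $0$ on $I$, and
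$$\zeta_i=\frac{e^{x_0}}{v_i}\int_{I\cap I_i}\psi_\vartheta(X_t)dt.$$
The Euclidean norm of $\zeta$ satisfies $|\zeta|^2\le C(M/L)^2d/\Delta\le n^{-\epsilon}$.

The joint density of the returns is an $\mathbb L^1$-valued holomorphic function of $\zeta$ on the complex ball $|\zeta|\le1/2$. Its norm there is
$$\prod_i\big(\cos\arg(1+\zeta_i)\big)^{-1/2}\le C.$$
By Cauchy's estimates, its Taylor remainder after degree $K$ has norm at most $C_K|\zeta|^{K+1}$. Its partial derivatives at $0$ of order at most $K$ have norm at most $C_K$.

For $l\le K$, let
$$m_\vartheta(u_1,\dots,u_l\mid t)=\mathbb E_{x_0}\Big(\prod_{j=1}^l\psi_\vartheta(X_{u_j})\,\Big|\,\tau_{x_+}=t\Big),$$
where $\tau_{x_+}$ is the hitting time of $x_+$. Average the Taylor expansion over the crossing. If its duration is $t$, the replacement costs at most
$$C_Kn^{-\epsilon K/2}+C_K\sum_{l=1}^K\Delta^{-l}\int_{0<u_1<\dots<u_l<t}|m_\vartheta-m_{\vartheta'}|\,du$$
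in total variation.

Let $P_t$ be the semigroup of $X$ killed at $x_+$. Multiply $m_\vartheta$ by the density of the duration, and use as variables the gaps $t_0,\dots,t_l$ between $0,u_1,\dots,u_l,t$. By the Markov property, the product is
$$Q_{\vartheta,l}(t_0,\dots,t_l)=-\big(P_{t_0}\psi_\vartheta P_{t_1}\cdots P_{t_{l-1}}\psi_\vartheta\,\partial_{t_l}P_{t_l}1\big)(x_0),$$
where $\psi_\vartheta$ acts by multiplication. Summing over the first $n^3$ crossings and integrating over the durations, we bound the total variation distance by
$$o(1)+C_Kn^{K+3}\max_{l\le K}\int_{t_0+\dots+t_l\le1}|Q_{\vartheta,l}-Q_{\vartheta',l}|. \tag{9}$$

*Step 4: counting.* Put $\eta=n^{-K-4}$. Since $|m_\vartheta|\le1$, the region where some gap is smaller than $\eta$ contributes at most $C_K\eta$ to the integral in (9).

The killed semigroup is self-adjoint on $\mathbb L^2((-\infty,x_+),f)$. It extends holomorphically to $\operatorname{Re}t>0$, and in the norm of that space
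$$\|P_t\|\le1,\qquad\|\partial_tP_t\|\le\frac1{\operatorname{Re}t},\qquad\mathcal E(P_tg)\le\frac{\|g\|^2}{\operatorname{Re}t}.$$
If $g(x_+)=0$, then $|g(x_0)|^2\le\mathcal E(g)\int_{x_0}^{x_+}1/\kappa\le\mathcal E(g)$. Hence $Q_{\vartheta,l}$ is holomorphic and bounded by $C\eta^{-3/2}$ when all its arguments have real part at least $\eta/2$.

Cover $[\eta,1]$ by $O(M)$ intervals $[t,2t]$ with $t\ge\eta$. On each product of such intervals, expand $Q_{\vartheta,l}$ on the polydisc with centres $3t/2$ and radii $t$. A polynomial of degree $O(M)$ in each variable approximates it within $\eta$.

Over all boxes and all $l\le K$, there are $O(M^{2K+2})$ coefficients. After rescaling the variables by the radii, each coefficient is bounded by a fixed power of $n$. Round them to precision $\eta^2$. There are at most $\exp(C_KM^{2K+3})<2^J$ possible outcomes, so two distinct indices $\vartheta,\vartheta'$ give the same one.

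For these indices, $|Q_{\vartheta,l}-Q_{\vartheta',l}|\le C_K\eta$ on $[\eta,1]^{l+1}$ for every $l\le K$. Thus (9) is $o(1)$. □

### 7.6 Proofs of Theorems 5.1 and 5.2 and of Corollary 5.1

*Theorem 5.1.* For the upper bounds in (i) and (ii), use (2) with $L$ a large multiple of $\Lambda$. For (iii), put $\varrho=\max(T^{-1},\Delta^2)$ and choose $L\asymp\Lambda$ such that $e^{-2bL^r}=\varrho$. The conditions on $(r,b)$ give $e^{\pi L}\le\varrho^{-1/2}$ for large $n$. Also, $1/n=\Delta/T\le\varrho^{3/2}$. By (1), $\Phi_1(L)/n\le\varrho$, and Theorem 4.1 gives the upper bound.

For the lower bounds, take $L=c\Lambda$ with $c$ small in Proposition 5.1. Use $p=c_1T^{-1/2}$, $p=c_1\Delta/M^3$ and $p=\Delta L^2$ in cases (a), (b) and (c) respectively. For (ii), use also the last assertion of that proposition.

*Theorem 5.2.* For the upper bounds, use (2) with $L=\min(T^{1/(2s+1)},\Delta^{-2/(2s+9)})$ on $\mathcal P$, and with $L=\Delta^{-2/(2s+9)}$ on $\mathcal D_\rho$. Since $s>1/2$, we have $L^5\Delta\le1$.

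Proposition 5.1(a), with $p=c_1T^{-1/2}$ and $L=cT^{1/(2s+1)}$, gives the lower bound $cT^{-2s/(2s+1)}$ on $\mathcal D_\beta$. The last assertion of that proposition and Proposition 5.2 give the other lower bounds.

*Corollary 5.1.* In the supersmooth case, the two terms balance at $\Delta=n^{-1/3}$, or at $\Delta=(n\Lambda^4)^{-1/3}$ for the exact order in (iii). In the Sobolev case they balance at $\delta=(2s+9)/(6s+11)$ on $\mathcal P$ and $\mathcal D_\beta$, and at $\delta=(2s+9)/(6s+9)$ on $\mathcal D_\rho$.

Keep $p$ and $L$ at their values for the balancing step. Proposition 5.1(a) and the bound $c/(1+T)$ then cover every smaller step. Proposition 5.1(b), (c) and Proposition 5.2 cover every larger step. □
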